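\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Exchangeable unimodal measures and convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study exchangeable sequences of random vectors in $\R^d$ whose finite-dimensional densities have convex level sets. Using a transportation inequality, we show that the directing measure is log-concave and is determined by its mean and its entropy. Thus the de Finetti mixture has at most $d+1$ parameters. Exchangeable convex measures in the sense of Borell are classified completely: they are the location-scale mixtures of a log-concave i.i.d.\ sequence with a mixing law of an explicit form. The concavity exponent defining this class is a sharp threshold, beyond which the shape of the directing measure can vary. As an application we determine when the exchangeable Monge problem for two convex measures has a solution.
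\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,X_2,\ldots$ be random vectors in $\R^d$ whose joint law $\mu$ is exchangeable, that is, unchanged when finitely many of the vectors are permuted. By de Finetti's theorem (see \cite{Kal}) there is a random probability measure $M$ on $\R^d$, the directing measure, such that given $M$ the $X_i$ are independent with law $M$. The law $\sigma$ of $M$ is the de Finetti measure. We write $\mu_n$ for the law of $(X_1,\ldots,X_n)$ and assume throughout that it has a density $f_n$ on $\R^{nd}$.

We call $\mu$ \emph{unimodal} if every $f_n$ can be chosen so that all the sets $\{f_n>r\}$ are convex. The value $+\infty$ is allowed. This is convex unimodality in the terminology of \cite{DJ}.

For $t\in(0,1)$ and $u,v>0$ put
$$
\M_\alpha(u,v)=\bigl((1-t)u^{-1/\alpha}+tv^{-1/\alpha}\bigr)^{-\alpha},\qquad 0<\alpha<\infty,
$$
and $\M_0(u,v)=\min(u,v)$, $\M_\infty(u,v)=u^{1-t}v^t$. All these means are set to zero if $uv=0$. A probability measure $\lambda$ on a Euclidean space is \emph{convex of order $\alpha$} if
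$$
\lambda\bigl((1-t)C_0+tC_1\bigr)\ge \M_\alpha\bigl(\lambda(C_0),\lambda(C_1)\bigr)
$$
for all $t$ and all compact sets $C_0,C_1$. This is Borell's $\kappa$-concavity with $\kappa=-1/\alpha$. Measures of order $0$ are simply called convex, and those of order $\infty$ are the log-concave ones. We attribute these properties to $\mu$ when all the $\mu_n$ have them. Every log-concave $\mu$ is convex, and every convex $\mu$ is unimodal.

We identify an absolutely continuous measure with its density. The symbol $h(m)=-\int m\log m$ stands for entropy, $|C|$ for Lebesgue measure, and $W_p$ for the Kantorovich distances. No moment assumptions are made unless they are stated.

We consider two questions.

\begin{problem}\label{p1}{\bf Unimodal de Finetti problem.}
What restrictions does unimodality of $\mu$ impose on the de Finetti measure $\sigma$?
\end{problem}

\begin{problem}\label{p2}{\bf Convex de Finetti problem.}
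Find all exchangeable measures that are convex of a given order $\alpha$.
\end{problem}

Both questions are suggested by the work of Kolesnikov and Zaev \cite{KZ} on exchangeable optimal transportation. They proved, for $d=1$, that $M$ is deterministic when $\mu$ is uniformly log-concave. They also observed that a common Gaussian shift produces log-concave measures for which $M$ is random. So parameters appear when convexity is weakened, and one may ask how many appear and what they are. The classical theorems that confine $\sigma$ to a parametric family assume additional symmetry, for instance under rotations \cite{Fre}, \cite{Smith}; see the survey \cite{Mai} and the recent refinements in \cite{New}. The hypotheses above are only inequalities, and they single out no family in advance.

The log-concave case is within reach of known concentration results. The Poincar\'e inequality of \cite{LV}, or its dimension-free form \cite{BKL}, applied to the deviations of $X_1,\ldots,X_n$ from their average, shows that only the mean of $M$ can be random. See also \cite{AL} on approximate independence of marginals of log-concave measures. We recover this case along the way and do not count it as new. Convex and unimodal measures need not have any moments, and we know of no earlier result on Problems \ref{p1} and \ref{p2} for them. Our proofs do not use high-dimensional concentration.

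In Section 2 we turn unimodality of $\mu$ into an inequality for the transportation map between two possible values of $M$. In Section 3 we deduce that $M$ is log-concave and that, up to translation, it is a H\"older continuous function of the single number $h(M)$. Moreover, $\mu$ conditioned on $h(M)$ is log-concave, unless $M$ is uniform on a convex body. This exception really occurs.

In Section 4 we solve Problem \ref{p2}. For $0\le\alpha<\infty$, the measure $\mu$ is convex of order $\alpha$ if and only if
$$
X_i=A+B\xi_i ,
$$
where the $\xi_i$ are i.i.d.\ and log-concave, and the independent pair $(A,B)\in\R^d\times(0,\infty)$ has a density of the form
$$
b^{-\ell-\alpha}\exp\bigl(-w(a,b)/b\bigr),\qquad w \text{ convex},
$$
on an affine subspace of some dimension $\ell$. For $d=1$, the exchangeable Monge problem between two such measures is solvable exactly when $\ell$ is at least as large for the source as for the target. Finally, we show that location-scale structure is forced by convexity of the functions $f_n^{-\beta/(nd)}$ if and only if $\beta\le1$.

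\section{Reduction to a transportation inequality}

We use the following classical results.

\begin{theorem}\label{borell}{\bf (Borell \cite{Bo74}, \cite{Bo75}).}
Let $\lambda$ be a probability measure whose support has an affine hull $L$ of dimension $\ell\ge1$. It is convex of order $\alpha<\infty$ if and only if it has a density $g$ on $L$ such that $g^{-1/(\ell+\alpha)}$ is convex. It is log-concave if and only if it has a log-concave density on $L$. For each $\alpha\in[0,\infty]$, convexity of order $\alpha$ is preserved by affine maps, by conditioning on convex sets of positive measure, and by weak limits.
\end{theorem}

\begin{theorem}\label{bbl}{\bf (Borell--Brascamp--Lieb inequality \cite{Bo75}, \cite{BL}).}
Let $q>\ell$ and let $g_0,g_1,g$ be nonnegative measurable functions on $\R^\ell$ such that $g((1-t)x+ty)\ge\M_q(g_0(x),g_1(y))$ for all $x,y$. Then
$\int g\ge\M_{q-\ell}(\int g_0,\int g_1)$.
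\end{theorem}

A log-concave density is bounded and has finite entropy and all moments. If $\rho$ is a log-concave density on the line, with distribution function $F$ and standard deviation $s$, then (see \cite{Fra}, \cite{Bob})
\begin{equation}\label{oned}
\sup\rho\le 1/s,\qquad \min(F,1-F)\le\sqrt3\,s\,\rho .
\end{equation}

In this section and the next, $\mu$ is exchangeable and unimodal.

\begin{lemma}\label{lc}
Almost surely $M$ has a log-concave density on $\R^d$.
\end{lemma}

\begin{proof}
Let $U$ be uniform on $(0,1)$ and independent of the sequence. Put $T_k=Uf_{2k}(X_1,\ldots,X_{2k})$ and let $\mathcal F_k$ be generated by $T_k,X_{k+1},\ldots,X_{2k}$. The vector $(X_1,\ldots,X_{2k},T_k)$ is uniformly distributed under the graph of $f_{2k}$. Given $\mathcal F_k$, the vector $(X_1,\ldots,X_k)$ is therefore exchangeable and uniformly distributed on a convex set. In particular, the conditional law $\rho_k$ of $X_1$ is log-concave.

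For a bounded continuous function $\varphi$ let $S_k$ and $S_k'$ be the averages of $\varphi(X_i)$ over $1\le i\le k$ and over $k<i\le 2k$. Both tend to $\int\varphi\,dM$ in $L^1$. Since $\int\varphi\,d\rho_k=\E(S_k|\mathcal F_k)$ and $S_k'$ is $\mathcal F_k$-measurable,
$$
\E\Bigl|\int\varphi\,d\rho_k-S_k'\Bigr|\le\E|S_k-S_k'|\to0 .
$$
Taking $\varphi$ from a countable convergence-determining family and passing to a subsequence, we get $\rho_k\to M$ weakly almost surely. Hence $M$ is log-concave. If $M$ were carried by a hyperplane with positive probability, then $X_1,\ldots,X_{d+1}$ would be affinely dependent with positive probability. This is impossible because $\mu_{d+1}$ has a density.
\end{proof}

The next lemma is an equipartition property, proved by the usual likelihood ratio argument (compare \cite{Bar}).

\begin{lemma}\label{aep}
{\rm 1)} If $Z_1,Z_2,\ldots$ are independent with a common density $m$ and $\log m(Z_1)$ is integrable, then almost surely
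$$
\limsup_n\frac1n\log f_n(Z_1,\ldots,Z_n)\le-h(m).
$$

{\rm 2)} There is a set $\mathcal S$ of log-concave densities, of full $\sigma$-measure, such that for $m\in\mathcal S$ this sequence converges to $-h(m)$ almost surely.
\end{lemma}

\begin{proof}
1) The ratio $f_n(Z_1,\ldots,Z_n)/\prod_{i\le n}m(Z_i)$ has expectation at most $1$. By the Markov inequality and the Borel--Cantelli lemma it is eventually less than $n^2$. Now apply the law of large numbers.

2) Let $g_*$ be the probability density proportional to $e^{-|x|}$. Let $\mathcal Q$ be the countable family of densities $\varepsilon g_*+(1-\varepsilon)r$, where $\varepsilon\in(0,1)$ is rational and $r$ is a step density with rational values on finitely many rational boxes. Given a log-concave density $m$, choose such $r_j$ with $r_j\to m$ almost everywhere. The functions $-\log(\varepsilon g_*+(1-\varepsilon)r_j)$ are bounded above by $-\log(\varepsilon g_*)\in L^1(m)$, so Fatou's lemma gives
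$$
\limsup_j\int-\log\bigl(\varepsilon g_*+(1-\varepsilon)r_j\bigr)\,dm\le h(m)-\log(1-\varepsilon).
$$
Thus $\sup_{g\in\mathcal Q}\int\log g\,dm\ge-h(m)$.

For $g\in\mathcal Q$ the ratio $\prod_{i\le n}g(X_i)/f_n(X_1,\ldots,X_n)$ has expectation at most $1$, and so it is eventually less than $n^2$. By Lemma \ref{lc} and the law of large numbers given $M$, almost surely
$$
\liminf_n\frac1n\log f_n(X_1,\ldots,X_n)\ge\sup_{g\in\mathcal Q}\int\log g\,dM\ge-h(M).
$$
It remains to condition on $M$ and use 1).
\end{proof}

We measure the convexity of $\mu$ by the index
$$
\beta(\mu)=\inf\bigl\{\gamma>0:\ f_n^{-\gamma/(nd)}\text{ is convex for infinitely many }n\bigr\}\in[0,\infty].
$$
Every $\gamma>\beta(\mu)$ belongs to the set in braces. By Theorem \ref{borell}, convex measures have $\beta(\mu)\le1$, and log-concave measures have $\beta(\mu)=0$.

Let $m_0,m_1$ be log-concave densities, and fix an orthonormal basis of $\R^d$. Let $T$ be the Knothe map \cite{Kn} from $m_0$ to $m_1$. Its component $T_j$ depends only on $x_1,\ldots,x_j$. As a function of $x_j$, it is the increasing map between the corresponding conditional laws of the $j$-th coordinate. These laws have positive continuous densities inside intervals, so $T_j$ is $C^1$ in $x_j$ with a positive derivative. In particular, $T_1$ is the optimal map between the first marginals. Define the random variable
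$$
u=\log\partial_IT_I(Y),
$$
where $Y$ has law $m_0$, and $I$ is independent of $Y$ and uniform on $\{1,\ldots,d\}$.

\begin{proposition}\label{key}
Let $m_0,m_1\in\mathcal S$ and $t\in(0,1)$. Then $\E u=(h(m_1)-h(m_0))/d$ and
\begin{equation}\label{k1}
\E\log(1-t+te^u)\le\max(0,\E u).
\end{equation}
If $\gamma>\beta(\mu)$, then also
\begin{equation}\label{k2}
\E\log(1-t+te^u)\le\frac1\gamma\log\bigl(1-t+te^{\gamma\E u}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Changing one variable at a time, we see that $Z=(1-t)Y+tT(Y)$ has a density $m_t$ with
$$
m_t(Z)=m_0(Y)\prod_{j=1}^d\bigl(1-t+t\partial_jT_j(Y)\bigr)^{-1}.
$$
The same formula holds for $t=1$. The density $m_t$ is bounded and has a second moment, so $\log m_t(Z)$ is integrable. For $t<1$ the logarithms of the terms $1-t+t\partial_jT_j(Y)$ are bounded below, so each is integrable, and hence $u^+$ is integrable. The formula for $t=1$ then shows that $u$ is integrable. Consequently
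\begin{equation}\label{ent}
h(m_t)=h(m_0)+d\,\E\log(1-t+te^u),\qquad h(m_1)=h(m_0)+d\,\E u .
\end{equation}

Take independent copies $Y_1,Y_2,\ldots$ of $Y$. Let $a_n,b_n,c_n$ be the values of $f_n$ at $(Y_i)_{i\le n}$, at $(T(Y_i))_{i\le n}$ and at $((1-t)Y_i+tT(Y_i))_{i\le n}$. By Lemma \ref{aep}, almost surely
$$
\frac{\log a_n}{n}\to-h(m_0),\qquad \frac{\log b_n}{n}\to-h(m_1),\qquad \limsup_n\frac{\log c_n}{n}\le-h(m_t).
$$
Unimodality gives $c_n\ge\min(a_n,b_n)$, and therefore $h(m_t)\le\max(h(m_0),h(m_1))$. If $\gamma>\beta(\mu)$, then for infinitely many $n$
$$
c_n^{-\gamma/(nd)}\le(1-t)a_n^{-\gamma/(nd)}+t\,b_n^{-\gamma/(nd)},
$$
and therefore $e^{\gamma h(m_t)/d}\le(1-t)e^{\gamma h(m_0)/d}+te^{\gamma h(m_1)/d}$. Substituting \eqref{ent} gives \eqref{k1} and \eqref{k2}.
\end{proof}

\begin{remark}
Entropy is concave along such interpolations. This is the mechanism behind Knothe's proof of the Brunn--Minkowski inequality and McCann's displacement convexity \cite{McC}. Proposition \ref{key} says that between two values of $M$ it also obeys an opposite inequality. An upper bound of this kind, for dependent vectors with the same log-concave law, appears in \cite{CZ}.
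\end{remark}

\section{Unimodality and entropy}

Let $A$ be the barycenter of $M$, let $M^\circ$ be the translate of $M$ with barycenter $0$, and put $H=h(M)$ and $\xi_i=X_i-A$. Given $M^\circ$, the vectors $A,\xi_1,\xi_2,\ldots$ are independent and each $\xi_i$ has law $M^\circ$. For a measure $p$ and a unit vector $\theta$, let $p^\theta$ be the image of $p$ under $x\mapsto\langle x,\theta\rangle$ and let $s(p^\theta)$ be its standard deviation.

\begin{theorem}\label{main}
Let $\mu$ be exchangeable and unimodal. There are a set $J\subset\R$ and a weakly continuous family $(p_\eta)_{\eta\in J}$ of centered log-concave densities, with $h(p_\eta)=\eta$, such that:
\begin{itemize}
\item[1)] Almost surely $H\in J$ and $M^\circ=p_H$. In particular, $M$ is determined by its mean and its entropy.
\item[2)] If $\eta,\eta'\in J$ and $0\le\eta-\eta'\le1$, then for every unit vector $\theta$
\begin{equation}\label{hold}
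W_1(p_\eta^\theta,p_{\eta'}^\theta)\le11\,s(p_\eta^\theta)\sqrt{\eta-\eta'} .
\end{equation}
\item[3)] Almost surely on the event that $p_H$ is not uniform on a convex body, the conditional law of $A$ given $H$ is log-concave. On this event the conditional law of the whole sequence is log-concave as well.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Statements 1) and 2).} Take $m_0,m_1\in\mathcal S$ with $\Delta=h(m_0)-h(m_1)\in[0,1]$, and a basis whose first vector is $\theta$. Then $\E u=-\Delta/d\le0$. Divide \eqref{k1} by $t$ and let $t\to0$. Fatou's lemma gives $\E e^u\le1$, so
$$
\E(e^u-1-u)\le\Delta/d .
$$
The integrand is nonnegative, and $I=1$ with probability $1/d$. Hence $\Lambda=\partial_1T_1(Y)$ satisfies $\E(\Lambda-1-\log\Lambda)\le\Delta$. In particular, $D=\E|\Lambda-1|$ is finite. Since
$$
x-1-\log x\ge\frac{(x-1)^2}{2\max(1,x)},
$$
the Cauchy--Schwarz inequality gives $D^2\le2\Delta(1+D)$, and so $D\le3\sqrt\Delta$.

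Put $\varphi(x)=T_1(x)-x$ for $x\in\R$, and let $F$ and $x_*$ be the distribution function and the median of $m_0^\theta$. The $W_1$ distance between the centered versions of $m_0^\theta$ and $m_1^\theta$ is at most
\begin{align*}
\int\Bigl|\varphi-\int\varphi\,dm_0^\theta\Bigr|\,dm_0^\theta
&\le2\int|\varphi-\varphi(x_*)|\,dm_0^\theta\\
&\le2\int|\varphi'|\min(F,1-F)\,dx\le2\sqrt3\,s(m_0^\theta)\,D,
\end{align*}
where the last step is \eqref{oned}. This is at most $11\,s(m_0^\theta)\sqrt\Delta$.

For $\Delta=0$, the Cram\'er--Wold theorem shows that $m_1$ is a translate of $m_0$. So we may put $J=h(\mathcal S)$ and let $p_\eta$ be the centered version of any element of $\mathcal S$ with entropy $\eta$. This gives 1) and 2).

By \eqref{oned}, the first absolute moment of $p_\eta^\theta$ is at least $s(p_\eta^\theta)/4$. Together with \eqref{hold} this gives $s(p_\eta^\theta)\le8s(p_{\eta'}^\theta)$ when $0\le\eta-\eta'\le10^{-4}$. Thus \eqref{hold} implies weak continuity from both sides. In particular, conditioning on $H$ is the same as conditioning on $M^\circ$.

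\medskip
\emph{Statement 3).} We condition on differences of the $X_i$. This preserves convexity of level sets and in the limit reveals $H$, but gives no further information on $A$.

Fix $k\ge1$ and put $Z=X_{k+1}$. For $n>k+1$ let $\mathcal R_n$ be generated by the vectors $X_j-Z$, $k+1<j\le n$, and let $\mathcal R$ be generated by all the $\mathcal R_n$. The averages of $X_j-Z$ tend to $-\xi_{k+1}$. Hence, up to null sets, $\mathcal R$ is generated by $H$ and $\xi_{k+1},\xi_{k+2},\ldots$. It follows that the conditional law $\lambda$ of $Z$ given $\mathcal R$ is a translate of the conditional law of $A$ given $H$.

The conditional density $F_n(x,z)$ of $((X_1,\ldots,X_k),Z)$ given $\mathcal R_n$ is a multiple of the restriction of $f_n$ to an affine subspace. So its level sets are convex. Put
$$
g_n(z)=\int F_n(x,z)\,dx,\qquad P_{n,z}=F_n(\cdot,z)/g_n(z),
$$
the latter when $0<g_n(z)<\infty$. By martingale convergence, $g_n\to\lambda$ weakly almost surely. Moreover, $P_{n,Z}$ is the conditional expectation of the $L^1(\R^{kd})$-valued random variable $M^{\otimes k}$ given $X_{k+1},\ldots,X_n$. Therefore $\E\|P_{n,Z}-M^{\otimes k}\|_1\to0$.

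To a probability density $P$ we attach the probability density on the line
$$
\psi_P(r)=e^r\,|\{P>e^r\}| .
$$
It does not change when $P$ is translated, and $\|\psi_P-\psi_Q\|_1\le\|P-Q\|_1$ by the layer cake formula. Thus $\Psi=\psi_{M^{\otimes k}}$ is a function of $H$. In particular it is $\mathcal R$-measurable, and $\Psi_n=\E(\Psi|\mathcal R_n)$ satisfies $\E\|\Psi_n-\Psi\|_1\to0$. Consequently
$$
\E\int\|\psi_{P_{n,z}}-\Psi\|_1\,g_n(z)\,dz\le\E\|\psi_{P_{n,Z}}-\Psi_n\|_1+\E\|\Psi_n-\Psi\|_1\to0 .
$$
Along a subsequence the integral on the left tends to zero almost surely. From now on we fix an outcome for which this holds, $g_n\to\lambda$, and $p_H$ is not uniform. The sets
$$
G_n=\bigl\{z:\ 0<g_n(z)<\infty,\ \|\psi_{P_{n,z}}-\Psi\|_1\le k^{-1/2}\bigr\}
$$
then satisfy $\int_{G_n}g_n\to1$.

Let $v$ be the variance of $\log p_H$ under $p_H$. It is positive because $p_H$ is not uniform. The function $\Psi$ is the density of $\sum_{i\le k}\log p_H(\zeta_i)+\log U$, where the $\zeta_i$ have law $p_H$, $U$ is uniform on $(0,1)$, and all are independent. So its variance is at least $kv$. It is log-concave by the Brunn--Minkowski inequality. By \eqref{oned},
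\begin{equation}\label{shift}
\|\Psi(\cdot+c)-\Psi\|_1\le2|c|\sup\Psi\le\frac{2|c|}{\sqrt{kv}},\qquad c\in\R .
\end{equation}

Fix $t\in(0,1)$ and $q>d$, and put $\tau=\min(t,1-t)$ and $R=\tau^{-q/\tau}$. Let $z_0,z_1\in G_n$, $z_t=(1-t)z_0+tz_1$, and
$$
u_i=\min\bigl(g_n(z_i),\,Rg_n(z_0),\,Rg_n(z_1)\bigr),\qquad i=0,1 .
$$
Then $|\log(u_0/u_1)|\le\log R$. Since $\M_q(a,b)\le\min(a^{1-t}b^t,\tau^{-q}a,\tau^{-q}b)$, we also have
$$
u_0^{1-t}u_1^t\ge\M_q(g_n(z_0),g_n(z_1)).
$$
Write $P_i=P_{n,z_i}$. Since $u_iP_i\le F_n(\cdot,z_i)$, for each $r>0$
$$
\{F_n(\cdot,z_t)>r\}\supset(1-t)\{u_0P_0>r\}+t\{u_1P_1>r\}.
$$
Apply the Brunn--Minkowski inequality and integrate in $r$. This gives
\begin{align*}
g_n(z_t)&\ge u_0^{1-t}u_1^t\int_{\R}\psi_{P_0}(r-\log u_0)^{1-t}\,\psi_{P_1}(r-\log u_1)^t\,dr\\
&\ge u_0^{1-t}u_1^t\Bigl(1-\tfrac12\bigl\|\psi_{P_0}(\cdot-\log u_0)-\psi_{P_1}(\cdot-\log u_1)\bigr\|_1\Bigr),
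\end{align*}
where we bounded the integrand below by the minimum of the two densities. By \eqref{shift} and the definition of $G_n$,
$$
g_n(z_t)\ge(1-\varepsilon_k)\,\M_q(g_n(z_0),g_n(z_1)),\qquad
\varepsilon_k=\min\Bigl(1,\frac{1+v^{-1/2}\log R}{\sqrt k}\Bigr).
$$

Now let $C_0,C_1$ be compact. Let $O_0,O_1$ be their open $\varepsilon$-neighborhoods and let $O$ be the closed $\varepsilon$-neighborhood of $(1-t)C_0+tC_1$. By Theorem \ref{bbl},
$$
\int_Og_n\ge(1-\varepsilon_k)\,\M_{q-d}\Bigl(\int_{O_0\cap G_n}g_n,\int_{O_1\cap G_n}g_n\Bigr).
$$
Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain
$$
\lambda\bigl((1-t)C_0+tC_1\bigr)\ge(1-\varepsilon_k)\,\M_{q-d}(\lambda(C_0),\lambda(C_1)).
$$
This family of inequalities is invariant under translations of $\lambda$. So, almost surely on the event in 3), it holds for the conditional law of $A$ given $H$ and for all $k$. Letting $k\to\infty$ and then $q\to\infty$ proves that this law is log-concave. The last assertion follows because products and linear images of log-concave measures are log-concave.
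\end{proof}

\begin{remark}
The exception in 3) cannot be removed. Let $X_i=A+\xi_i$, where the $\xi_i$ are independent and uniform on $[-1/2,1/2]$ and $A$ has the Cauchy law $\lambda$. Then $f_n(x)=\lambda(K_x)$, where $K_x=\bigcap_i[x_i-1/2,x_i+1/2]$. Since $K_{(1-t)x+ty}\supset(1-t)K_x+tK_y$ and $\lambda$ is convex, $\mu$ is unimodal. Here $H$ is constant, and $A$ is not log-concave.
\end{remark}

\begin{remark}
If $M$ is Gaussian with a random covariance matrix, then unimodality forces this matrix to be a function of its determinant. For example, Wishart and inverse Wishart mixing laws never give a unimodal $\mu$ when $d\ge2$.
\end{remark}

\section{Convex measures and location-scale mixtures}

We say that $\mu$ is a \emph{location-scale mixture} if $X_i=A+B\xi_i$, where the $\xi_i$ are independent with a common centered log-concave density $p$, and the pair $(A,B)\in\R^d\times(0,\infty)$ is independent of them.

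\begin{proposition}\label{ls}
Let $\mu$ be exchangeable and unimodal. If $\beta(\mu)\le1$, then $\mu$ is a location-scale mixture. If $\beta(\mu)<1$, then $B$ is constant and both $A$ and $\mu$ are log-concave.
\end{proposition}

\begin{proof}
Let $m_0,m_1\in\mathcal S$. Letting $\gamma$ decrease to $1$ in \eqref{k2} gives
$$
\E\log(1-t+te^u)\le\log(1-t+te^{\E u}).
$$
The function $x\mapsto\log(1-t+te^x)$ is strictly convex, so $u$ is constant. Thus $\partial_1T_1=c$, where $c=e^{(h(m_1)-h(m_0))/d}$ does not depend on the basis. By the Cram\'er--Wold theorem, $m_1$ is the image of $m_0$ under a map $x\mapsto a+cx$. Let $p$ be the centered version of one element of $\mathcal S$. With $A$ the barycenter of $M$ and $B=e^{(H-h(p))/d}$, the vectors $(X_i-A)/B$ are, given $M$, independent with law $p$. This is the first claim.

If $\beta(\mu)<\gamma<1$, then \eqref{k2} reads $(1-t+tc)^\gamma\le1-t+tc^\gamma$, which forces $c=1$. So $B$ is constant. By Theorem \ref{borell}, infinitely many $\mu_n$ are convex of order $nd(1/\gamma-1)$. Taking marginals, we see that each $\mu_n$ is convex of every finite order, hence log-concave. So is $A$, as the limit of the averages of the $X_i$.
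\end{proof}

In particular, the exchangeable log-concave measures are exactly those in \cite[Remark 3.7]{KZ}, with an arbitrary log-concave shift in place of the Gaussian one.

Let $L$ be the affine hull of the support of $(A,B)$, and let $\ell=\dim L$. We call the law of $(A,B)$ \emph{admissible of order $\alpha$} if it has a density on $L$ of the form
\begin{equation}\label{adm}
g(a,b)=b^{-\ell-\alpha}\exp\bigl(-w(a,b)/b\bigr),
\end{equation}
where $w\colon L\cap\{b>0\}\to(-\infty,+\infty]$ is convex. Point masses are admissible of every order.

The following lemma supplies all our remaining examples. Its proof is a version of the argument for Ball's convex bodies \cite{Ball}.

\begin{lemma}\label{constr}
Let $0\le\delta<d$ and $0\le\alpha<\infty$. Let $(p_s)_{s\in K}$ be probability densities on $\R^d$, indexed by an interval $K\subset(0,\infty)$, such that $(y,s)\mapsto s^\delta p_s(y)$ is log-concave. Let the law of $(A,B)$ be admissible of order $\alpha$, with $1/B\in K$. Suppose that $X_i=A+B\xi_i$, where given $(A,B)$ the $\xi_i$ are independent with density $p_{1/B}$. Then $f_n^{-1/(n(d-\delta)+\alpha)}$ is convex for every $n$.
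\end{lemma}

\begin{proof}
Write $s^\delta p_s(y)=e^{-V(y,s)}$, with $V=+\infty$ for $s\notin K$. The joint density of $(X_1,\ldots,X_n,A,B)$ on $\R^{nd}\times L$ is $F=b^{-q}e^{-W/b}$, where $q=n(d-\delta)+\ell+\alpha$ and
$$
W(x,a,b)=w(a,b)+\sum_{i=1}^nb\,V\Bigl(\frac{x_i-a}{b},\frac1b\Bigr).
$$
The function $W$ is convex, because $(z,b)\mapsto bV(z/b)$ is convex for $b>0$. The function $(b,r)\mapsto be^{r/b}$ is convex and increasing in $r$. Hence $F^{-1/q}=be^{W/(qb)}$ is convex. Integrating over $L$ and applying Theorem \ref{bbl}, we find that $f_n^{-1/(q-\ell)}$ is convex.
\end{proof}

\begin{theorem}\label{class}
Let $0\le\alpha<\infty$. An exchangeable measure $\mu$ is convex of order $\alpha$ if and only if it is a location-scale mixture in which the law of $(A,B)$ is admissible of order $\alpha$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{borell} and Lemma \ref{constr} with $\delta=0$ and $p_s=p$.

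Conversely, let $\mu$ be convex of order $\alpha$. By Proposition \ref{ls} it is a location-scale mixture. We first show that for each $n\ge0$ the law of
\begin{equation}\label{joint}
(X_1,\ldots,X_n,A,B)
\end{equation}
is convex of order $\alpha$. The difficulty is that $B$ is a nonlinear function of the sequence, and we remove it by sorting.

Arrange $X_{n+1},\ldots,X_{n+4j}$ in increasing order of their first coordinates, and call the result $X_{(1)},\ldots,X_{(4j)}$. By exchangeability, the law of
$$
(X_1,\ldots,X_n,X_{(1)},\ldots,X_{(4j)})
$$
is $\mu_{n+4j}$ conditioned on a convex cone. So it is convex of order $\alpha$. Let $A_j$ be the average of the $X_{(i)}$. Let $B_j$ be the first coordinate of $X_{(3j)}-X_{(j)}$, divided by the interquartile range of the first marginal of $p$. These are linear functions of the sorted sample. The quartiles of a log-concave density are unique, so $(A_j,B_j)\to(A,B)$ almost surely. The claim about \eqref{joint} now follows from Theorem \ref{borell}.

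We may assume that $\ell\ge1$. By the case $n=0$, the pair $(A,B)$ has a density $g$ on $L$ which is positive and continuous on a relatively open convex set $\Omega\subset\{b>0\}$ and vanishes elsewhere. On $\Omega$ write $g=b^{-\ell-\alpha}e^{-\phi}$. The vector \eqref{joint} has the density
$$
F(x,a,b)=b^{-nd}g(a,b)\prod_{i=1}^np\Bigl(\frac{x_i-a}{b}\Bigr).
$$
By Theorem \ref{borell}, $F^{-1/q}$ agrees almost everywhere with a convex function, where $q=nd+\ell+\alpha$. Since $p$ is centered, it is positive and continuous near $0$. So $F$ is positive and continuous in a neighborhood of the convex set
$$
\{(a,\ldots,a,a,b):\ (a,b)\in\Omega\},
$$
and the agreement holds at every point of this set. There $F^{-1/q}$ is a constant multiple of $be^{\phi/q}$. Therefore $q(be^{\phi/q}-b)$ is convex on $\Omega$. Letting $n\to\infty$, we conclude that $w=b\phi$ is convex. This is \eqref{adm}.
\end{proof}

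\begin{remark}
For $A=0$ and nonconstant $B$, condition \eqref{adm} says that the density of $1/B$ is $s^{\alpha-1}$ times a log-concave function. With Gaussian $p$ and $w=1/(2b)$, up to normalization, we get the Student sequence with $\alpha>0$ degrees of freedom. The normal-inverse-gamma mixing law corresponds to $w=(1+|a|^2)/(2b)$. If $B$ is constant, then \eqref{adm} says that $A$ is log-concave. Thus a convex exchangeable measure can have heavy tails only through a random scale.

For $d=1$ the standing assumption on densities excludes only the case $X_1=X_2=\cdots$. Indeed, if a convex $\mu_n$ has no density, then a nontrivial linear combination of the $X_i$ is constant, and so $M$ is a point mass.
\end{remark}

We now return to the setting of \cite{KZ}, where $d=1$. The exchangeable Monge problem asks for a map that commutes with permutations, sends $\mu$ to $\nu$, and minimizes $\int(x_1-y_1)^2\,d\pi$ among all exchangeable couplings $\pi$. Assume finite second moments and atomless directing measures. By \cite[Theorem 2.2 and Corollary 2.3]{KZ}, this problem is solvable if and only if the Monge problem for the two de Finetti measures, with the cost $W_2^2$, is solvable. For a convex $\mu$ write $\ell(\mu)\in\{0,1,2\}$ for the dimension in \eqref{adm}.

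\begin{corollary}
Let $d=1$, and let $\mu,\nu$ be exchangeable convex measures with finite-dimensional densities and finite second moments. The exchangeable Monge problem from $\mu$ to $\nu$ has a solution if and only if $\ell(\mu)\ge\ell(\nu)$.
\end{corollary}

\begin{proof}
Represent the measures as $A+B\xi_i$ and $A'+B'\xi_i'$, with $\xi_1$ and $\xi_1'$ of variance $1$. Let $\varrho>0$ be the correlation of $\xi_1$ and $\xi_1'$ under the monotone coupling. The squared $W_2$ distance between the laws of $a+b\xi_1$ and $a'+b'\xi_1'$ is
$$
(a-a')^2+b^2+b'^2-2\varrho bb' .
$$
So the problem is equivalent to the quadratic Monge problem in the plane from the law of $Y=(A,B)$ to that of $Y'=(A',\varrho B')$. Each of these laws has a density on its affine hull.

If $\ell(\mu)=2$, there is a solution by Brenier's theorem \cite{Bre}. If $\ell(\mu)=0$, there is one only for $\ell(\nu)=0$, and the case $\ell(\nu)=0$ is always trivial. If both laws lie on lines, an increasing or a decreasing rearrangement is optimal. Finally, let $\ell(\mu)=1$ and $\ell(\nu)=2$, and let $e$ be the direction of the line carrying $Y$. An optimal plan couples the atomless variables $\langle Y,e\rangle$ and $\langle Y',e\rangle$ monotonically, so $Y$ is a function of $\langle Y',e\rangle$. If $Y'$ were a function of $Y$, it would be a function of $\langle Y',e\rangle$. This is impossible for a vector with a density in the plane.
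\end{proof}

Our last result shows that the bound $\beta(\mu)\le1$ in Proposition \ref{ls} is sharp. Immediately above it, any sufficiently regular path of shapes can occur.

\begin{theorem}\label{flex}
Let $\beta>1$. Let $V\in C^2([0,1]\times\R^d)$ be such that every $e^{-V(r,\cdot)}$ is a probability density, $D_y^2V\ge c\,\mathrm{Id}$ for some $c>0$, and $\partial_rV$, $\partial_r^2V$, $\nabla_y\partial_rV$ are bounded. For every sufficiently small $\varepsilon>0$ there is a pair $(\Theta,A)$ with a positive density on $[0,1]\times\R^d$ and the following property. If, given $(\Theta,A)$, the $\xi_i$ are independent with density $e^{-V(\Theta,\cdot)}$, then for the sequence
$$
X_i=A+e^{-\Theta/\varepsilon}\xi_i
$$
the function $f_n^{-\beta/(nd)}$ is convex for every $n$.
\end{theorem}

\begin{proof}
Put $\delta=d(1-1/\beta)>0$ and $p_s=e^{-V(\varepsilon\log s,\cdot)}$ for $1\le s\le e^{1/\varepsilon}$. The function $\widetilde V(y,s)=V(\varepsilon\log s,y)-\delta\log s$ satisfies
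$$
D_y^2\widetilde V\ge c\,\mathrm{Id},\qquad
s\nabla_y\partial_s\widetilde V=\varepsilon\nabla_y\partial_rV,\qquad
s^2\partial_s^2\widetilde V=\delta-\varepsilon\partial_rV+\varepsilon^2\partial_r^2V .
$$
If $C$ bounds the three derivatives in the statement, then $\widetilde V$ is convex as soon as $\delta\ge\varepsilon C+\varepsilon^2C+\varepsilon^2C^2/c$.

Let $(A,B)$ have a density proportional to $b^{-d-1}e^{-|a|^2/b}$ on $\R^d\times[e^{-1/\varepsilon},1]$. This law is admissible of order $0$. Put $\Theta=-\varepsilon\log B$ and apply Lemma \ref{constr}, noting that $n(d-\delta)=nd/\beta$.
\end{proof}

\begin{remark}
One can take $V(r,y)=|y|^2/2+Q(r,y)+\log Z(r)$, where $Q$ is any smooth compactly supported function with $\|D_y^2Q\|\le1/2$ and $Z(r)$ is the normalizing constant. For a nonzero $Q$ with $Q(0,\cdot)=0$, the resulting measure is unimodal and is not a location-scale mixture. Hence all $d+1$ parameters allowed by Theorem \ref{main} can be present, and no list of finite-dimensional families contains all the curves $(p_\eta)$ that occur. Unlike Theorem \ref{class}, Theorem \ref{main} gives only necessary conditions: we do not characterize the joint laws of $(A,H)$ that make a given curve into a unimodal measure.
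\end{remark}

\end{document}
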